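\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\law}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Pseudo Maximum Likelihood Estimation of GARCH Models when the Innovation Process is Attracted to an Arbitrary Stable Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stable pseudo maximum likelihood estimator of a GARCH$(p,q)$ model whose innovations converge in distribution, arbitrarily slowly, to a stable law. The limit may be any stable law, including a Gaussian or a totally skewed one. The only other condition on the innovations is a bounded moment of some positive order. We prove that the estimator is strongly consistent and asymptotically normal around a Kullback--Leibler projection. This centering does not affect the parameters of the volatility dynamics, for which a single Wald statistic is valid in every domain of attraction. For the other parameters we give a necessary and sufficient condition under which the centering can be ignored. These results extend and correct a theorem of Lepage.
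\end{abstract}

\section{Introduction}

The ARCH and GARCH models of \citet{Engle} and \citet{Boll} are usually estimated by Gaussian quasi maximum likelihood. This estimator is consistent and asymptotically normal (CAN) when the innovations have a fourth moment \citep{BHK,FZ}. It converges more slowly under heavier tails \citep{HY}. Since the residuals of financial series often have heavy tails, it is natural to replace the Gaussian density by a stable one.

When the innovations are exactly stable, the maximum likelihood estimator (MLE) is well understood for an index $\alpha<2$ and an asymmetry $|\beta|<1$. For independent observations, see \citet{DM73} and \citet{Matsui}. \citet{Lepage} treats stationary conditionally heteroscedastic models, and \citet{TGL} treat stationary and explosive asymmetric GARCH$(1,1)$ models with symmetric stable innovations. At $\alpha=2$ the problem is not regular \citep{DM83}; \citet{BMX} study a related boundary in mixture models.

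The usual argument for stable innovations is the generalized central limit theorem, and it only makes them approximately stable. \citet[Theorem 4.1]{Lepage} therefore lets the innovation law depend on the sample size $n$ and converge to a stable law. He states that the stable pseudo MLE is still CAN. His assumptions include a limit with $\alpha<2$ and $|\beta|<1$, a moment of order larger than one, weighted uniform convergence of densities, and geometric mixing uniformly in $n$. We know of no later improvement of this theorem. For a fixed innovation law and a regular instrumental density, it is known that misspecification affects only the overall scale of the volatility \citep{NS,BH,FLZ,FQX,FS}.

We improve Lepage's theorem in three ways. First, the limit can be any stable law. This is the main difficulty. If $\alpha=2$ or $|\beta|=1$, the Fisher information is infinite, and the limit density has a light tail or vanishes on a half-line. The innovations may put mass in these regions, and this mass may tend to zero so slowly that no contiguity argument applies. We show that the fitted stable law adds enough tail to keep the squared scores of the other parameters uniformly integrable. Second, we assume only weak convergence and a bounded fractional moment, with no density and no mixing condition. Normalized sums from every domain of attraction are therefore covered. Third, we identify the correct centering. Normality around the limit parameter, as stated by Lepage, is false without a rate condition, and we give the exact condition. The parameters of the volatility dynamics need no such condition.

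Section~\ref{s:stable} gives the properties of stable densities that we need. Section~\ref{s:main} contains the main theorem. Section~\ref{s:sums} deals with normalized sums and with the size of the bias. All proofs are in Section~\ref{s:proofs}.

\section{Properties of stable distributions up to the boundary}\label{s:stable}

We use the continuous (M) parameterization of \citet{Zol}, with unit scale, index $\alpha\in(0,2]$, asymmetry $\beta\in[-1,1]$ and location $\mu$. Since $\beta$ is not identified when $\alpha=2$, we replace $(\alpha,\beta)$ by the tail weights $c_\pm=(2-\alpha)(1\pm\beta)/2$. The parameter is then
\[
\psi=(c_+,c_-,\mu)\in\cS=\{c_+\ge0,\ c_-\ge0,\ c_++c_-<2\}\times\R,\qquad \alpha=2-c_+-c_- .
\]
The law $S(\psi)$ is Gaussian when both weights vanish, and totally skewed when exactly one does. Its characteristic function at $z>0$ is $\exp\Lambda_\psi(z)$, where
\begin{equation}\label{Lambda}
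\Lambda_\psi(z)=-z^\alpha+i(c_+-c_-)T(\alpha)\frac{z^\alpha-z}{\alpha-1}+i\mu z,\qquad
T(\alpha)=\frac{(\alpha-1)\tan(\pi\alpha/2)}{2-\alpha}.
\end{equation}
The singularities at $\alpha=1$ and $\alpha=2$ are removable, and $T$ does not vanish on $(0,2]$. The density is
\begin{equation}\label{inv}
f(x,\psi)=\frac1\pi\,\mathrm{Re}\int_0^\infty e^{-izx+\Lambda_\psi(z)}\,dz .
\end{equation}
It is positive on $\R$ unless $\alpha<1$ and $|\beta|=1$. In that \emph{half-line case}, it is positive exactly where $\beta(x-x_0)>0$, with $x_0=\mu-\beta\tan(\pi\alpha/2)$. Symmetric stable densities are unimodal. For these classical facts, see \citet[Chapter 2]{Zol}.

Put $\br{x}=(1+x^2)^{1/2}$, $\Rb=[-\infty,\infty]$ and
\[
G(x,\psi)=\br{x}^{1+\alpha}f(x,\psi).
\]
Unlike $\log f$, this function remains smooth on the boundary of $\cS$.

\begin{propo}\label{p:smooth}
The function $G$ and its derivatives of all orders with respect to $x\partial_x$ and $\psi$ extend continuously to $\Rb\times\cS$. We have
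\[
G(\pm\infty,\psi)=C(\alpha)c_\pm,\qquad C(\alpha)=\frac{2\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi(2-\alpha)}>0,
\]
and the derivatives at $\pm\infty$ are those of this expression. If $c_\pm=0$, then $f(x,\psi)=O(e^{-|x|})$ as $x\to\pm\infty$.
\end{propo}

Fix $\psi_0\in\cS$. We call \emph{singular} those of the coordinates $c_+,c_-$ that vanish at $\psi_0$. They form a vector $c$ of dimension $0$, $1$ or $2$. Let $\be$ be the sum of the corresponding unit vectors, with $\be=0$ if there is none. The other coordinates are \emph{regular}. A regular derivative is either $x\partial_x$ or the derivative in a regular coordinate.

\begin{propo}\label{p:zero}
There are $\delta,K>0$ and a convex neighborhood $\Psi^*$ of $\psi_0$ in $\cS$ with the following properties.
\begin{enumerate}
\item[(i)] On $\Rb\times\Psi^*$, $G\le\delta$ implies $\partial_\be G\ge\delta$. Hence $G(x,\psi+y\be)\ge e^{-Ky}G(x,\psi)$ when $y\ge0$ and both parameters are in $\Psi^*$.
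\item[(ii)] If $\partial,\partial'$ are regular derivatives, then $\partial G$ and $\partial\partial'G$ vanish at the zeros of $G(\cdot,\psi_0)$ in $\Rb$. Moreover, $(\partial G)^2/G\to0$ along every sequence of points $(x,\psi)$ with $\psi\to\psi_0$ and $0<G\to0$.
\item[(iii)] If $\eta\sim S(\psi_0)$ and $v\ne0$, then $E\{v'\nabla_c\log G(\eta,\psi_0)\}^2=\infty$.
\end{enumerate}
\end{propo}

\section{When the innovation process converges to an arbitrary stable law}\label{s:main}

For each $n$, let $(\eta_{nt})_{t\in\mathbb Z}$ be iid. The dependence between different values of $n$ is arbitrary. We observe $\epsilon_{n1},\dots,\epsilon_{nn}$ from the causal stationary solution of
\begin{equation}\label{model}
\epsilon_{nt}=\sigma_{nt}\eta_{nt},\qquad
\sigma_{nt}^2=\omega_0+\sum_{i=1}^qa_{0i}\epsilon_{n,t-i}^2+\sum_{j=1}^pb_{0j}\sigma_{n,t-j}^2 .
\end{equation}
This solution exists for large $n$ under the assumptions below. The index $n=\infty$ denotes the limit model, in which $\eta_{\infty t}\sim S(\psi_0)$. Let $\gamma$ be the top Lyapunov exponent of the limit model \citep{BP}, with $\gamma=-\infty$ if $p=q=0$.

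For $\theta=(\omega,a,b)\in\Theta\subset(0,\infty)\times[0,\infty)^{q+p}$, put $\mathcal A_\theta(z)=\sum a_iz^i$ and $\mathcal B_\theta(z)=1-\sum b_jz^j$. Define
\begin{equation}\label{arch}
\sigma_{nt}^2(\theta)=\frac{\omega}{\mathcal B_\theta(1)}+\sum_{i\ge1}\pi_i(\theta)\epsilon_{n,t-i}^2,\qquad
\sum_{i\ge1}\pi_i(\theta)z^i=\frac{\mathcal A_\theta(z)}{\mathcal B_\theta(z)}.
\end{equation}
Let $\tilde\sigma_{nt}^2(\theta)$ be computed by the GARCH recursion from fixed nonnegative initial values. For $\tau=(\theta,\psi)\in\Theta\times\Psi$, with $\Psi\subset\cS$, the criterion is
\[
\tilde I_n(\tau)=\frac1n\sum_{t=1}^n\tilde l_{nt}(\tau),\qquad
\tilde l_{nt}(\tau)=\log\tilde\sigma_{nt}(\theta)-\log f\Big(\frac{\epsilon_{nt}}{\tilde\sigma_{nt}(\theta)},\psi\Big)\in(-\infty,\infty].
\]
The pseudo MLE $\hat\tau_n=(\hat\theta_n,\hat\psi_n)$ is any measurable minimizer of $\tilde I_n$. We define $l_{nt}$ in the same way from $\sigma_{nt}(\theta)$, and put $\tau_0=(\theta_0,\psi_0)$. Our assumptions are the following.

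\begin{enumerate}
\item[\textbf{C1}] $\Theta\times\Psi$ is compact and contains $\tau_0$. If $\psi_0$ has a singular coordinate, $\Psi$ is a neighborhood of $\psi_0$ relative to $\cS$.
\item[\textbf{C2}] $\gamma<0$, and $\sum_jb_j<1$ on $\Theta$.
\item[\textbf{C3}] $\eta_{n1}\law S(\psi_0)$, and $\limsup_nE|\eta_{n1}|^\kappa<\infty$ for some $\kappa>0$.
\item[\textbf{C4}] Either $p=0$, or $\mathcal A_{\theta_0}$ is nonzero and coprime with $\mathcal B_{\theta_0}$ and $a_{0q}+b_{0p}\ne0$.
\item[\textbf{C5}] $\theta_0$ is interior to $\Theta$, and $\Psi$ is a neighborhood of $\psi_0$ relative to $\cS$.
\end{enumerate}

For example, $\Psi=\{\psi\in\cS:\alpha\ge\underline\alpha,\ |\mu|\le\bar\mu\}$ is suitable for every limit with $\alpha_0>\underline\alpha>0$ and $|\mu_0|<\bar\mu$. One does not need to know whether $\psi_0$ is on the boundary.

As in \citet{White}, the centering is a Kullback--Leibler projection. For $\lambda=(s,\psi)\in[-1,1]\times\Psi$, let
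\[
\ell(x,\lambda)=s-\log f(xe^{-s},\psi).
\]
Let $\lambda_n=(s_n,\psi_n)$ be any minimizer of $E\ell(\eta_{n1},\lambda)$; uniqueness is not assumed. Put $\lambda_0=(0,\psi_0)$ and
\begin{equation}\label{star}
\tau_n^*=(\theta_n^*,\psi_n),\qquad\theta_n^*=(e^{2s_n}\omega_0,\ e^{2s_n}a_0,\ b_0).
\end{equation}
Finally, write $\tau=(r,c)$, where $r$ consists of $\theta$ and the regular coordinates of $\psi$.

\begin{theo}\label{t:main}
Let $\psi_0$ be any point of $\cS$. Under Assumptions \textbf{C1}--\textbf{C4},
\[
\hat\tau_n\longrightarrow\tau_0\quad\text{a.s.}
\]
If \textbf{C5} also holds, then $\tau_n^*\to\tau_0$ and
\begin{equation}\label{clt}
\sqrt n\,(\hat r_n-r_n^*)\law\mathcal N(0,J^{-1}),\qquad \sqrt n\,(\hat c_n-c_n^*)\stackrel{P}{\longrightarrow}0,
\end{equation}
where $J=E[\nabla_rl_{\infty t}(\tau_0)\nabla_rl_{\infty t}(\tau_0)']$ is finite and positive definite.
\end{theo}

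\begin{rem}
If $\alpha_0<2$ and $|\beta_0|<1$, then $r=\tau$, and $J$ is Lepage's information matrix in our coordinates. His Assumptions B1, B2, B4 and B6 give \textbf{C1}, \textbf{C2}, \textbf{C4} and \textbf{C5}. His Assumption B3 requires, for some $\delta>1$, finite moments of order $\delta$ and densities $f_n$ with $\sup_x(1+|x|)^\delta|f_n(x)-f(x,\psi_0)|\to0$. It implies \textbf{C3} for $\kappa<\min(\delta-1,\alpha_0)$. His mixing Assumption B5 is not needed.
\end{rem}

\begin{rem}
Weak convergence alone does not give consistency. Take $p=q=0$ and $\Psi$ in the interior of $\cS$, and replace each stable innovation by $e^n$ with probability $n^{-1/2}$. Then $\tilde I_n(\tau)=(1+\alpha)n^{-1}\sum\log\br{\epsilon_{nt}}+O(1)$ uniformly in $\tau$, and the average diverges. So $\hat\alpha_n$ tends to the smallest index allowed by $\Psi$.
\end{rem}

The volatility dynamics are described by $\vartheta=(a/\omega,b)$, which has the same value at $\theta_n^*$ and at $\theta_0$. Let $\nabla_\vartheta$ be the gradient at fixed $\omega$. Put
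\[
\mathcal I(\psi)=\int_{f>0}\frac{(f+xf')^2}{f}(x,\psi)\,dx,\qquad
\Sigma=\mathrm{Var}\,\nabla_\vartheta\log\sigma_{\infty t}(\theta_0),
\]
and let $\hat\Sigma_n$ be the sample covariance matrix of the vectors $\nabla_\vartheta\log\tilde\sigma_{nt}(\hat\theta_n)$.

\begin{theo}\label{t:dyn}
Under Assumptions \textbf{C1}--\textbf{C5},
\[
\sqrt n\,(\hat\vartheta_n-\vartheta_0)\law\mathcal N\big(0,\{\mathcal I(\psi_0)\Sigma\}^{-1}\big),\qquad
n\,\mathcal I(\hat\psi_n)(\hat\vartheta_n-\vartheta_0)'\hat\Sigma_n(\hat\vartheta_n-\vartheta_0)\law\chi^2_{p+q}.
\]
\end{theo}

\begin{rem}
This variance is the information bound for $\vartheta$ when the innovations have exactly the known law $S(\psi_0)$. If the limit is centered Gaussian, then $\mathcal I(\psi_0)=2$. The estimator of $\vartheta$ is then as precise as the Gaussian MLE under exact normality, even if every $\eta_{nt}$ has infinite variance.
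\end{rem}

\section{When the innovation process is a normalized sum}\label{s:sums}

Let $(\nu_{it})$ be iid, with a law in the domain of attraction of any nondegenerate stable law. Choose $A_k$ and $B_k>0$ so that $(\nu_{1t}+\dots+\nu_{kt}-A_k)/B_k\law S(\psi_0)$, and let
\begin{equation}\label{sums}
\eta_{nt}=\frac1{B_{k_n}}\Big(\sum_{i=1}^{k_n}\nu_{it}-A_{k_n}\Big),\qquad k_n\to\infty .
\end{equation}
The absolute moments of these sums of any positive order less than $\alpha_0$ converge \citep{AG}, so \textbf{C3} always holds. Theorems~\ref{t:main} and~\ref{t:dyn} thus apply however slowly $k_n$ grows. The summands may be lattice, may have no mean, and may require a slowly varying factor in $B_k$.

The next result determines when $\tau_n^*$ can be replaced by $\tau_0$.

\begin{theo}\label{t:bias}
Assume \textbf{C1}--\textbf{C5}.
\begin{enumerate}
\item[(i)] Statement \eqref{clt} holds with $\tau_0$ in place of $\tau_n^*$ if and only if $\sqrt n(\lambda_n-\lambda_0)\to0$.
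\item[(ii)] If $\alpha_0<2$ and $|\beta_0|<1$, then $\mathcal J=E\nabla^2\ell(\eta_{\infty1},\lambda_0)$ is positive definite and
\[
\lambda_n-\lambda_0=-\{\mathcal J^{-1}+o(1)\}\,E\nabla\ell(\eta_{n1},\lambda_0).
\]
\item[(iii)] In \eqref{sums}, let $\nu_{it}$ be Student with $\alpha_0\in(1,2)$ degrees of freedom, $A_k=0$, and $B_k$ proportional to $k^{1/\alpha_0}$. Then $k_n^{2/\alpha_0-1}(\lambda_n-\lambda_0)$ has a finite nonzero limit. Hence $\sqrt n(\hat\tau_n-\tau_0)\law\mathcal N(0,J^{-1})$ if and only if
\[
k_n\big/n^{\alpha_0/(4-2\alpha_0)}\longrightarrow\infty .
\]
\end{enumerate}
\end{theo}

Student summands are those of Lepage's simulations. For $\alpha_0=1.6$, the condition is $k_n/n^2\to\infty$.

\begin{rem}
Theorem 4.1 of \citet{Lepage} asserts normality around $\tau_0$ without a rate condition. Its proof shows that the mean score tends to zero, whereas it must be $o(n^{-1/2})$. For a counterexample, take an ARCH$(1)$ model with $\eta_{nt}=\eta_{\infty t}+n^{-1/4}$, where $1<\alpha_0<2$, $|\beta_0|<1$ and $0<\sqrt{a_0}\,(E|\eta_{\infty t}|+1)<1$. His Assumption B3 holds for $1<\delta<\alpha_0$. The chains $(\epsilon_{nt})_t$ satisfy a drift condition for $|x|$ and a minorization on compact sets, with constants free of $n$. Harris' theorem \citep{HM} then gives his Assumption B5. But $\lambda_n$ is $\lambda_0$ with the location shifted by $n^{-1/4}$, so $\sqrt n(\hat\mu_n-\mu_0)\to\infty$ in probability.
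\end{rem}

\section{Proofs}\label{s:proofs}

The constants $K>0$ and $\rho\in(0,1)$ may change at each occurrence and do not depend on $n$ or $t$. Statements involving $n$ are made for $n$ large.

\subsection{Proofs of Propositions~\ref{p:smooth} and~\ref{p:zero}}

\begin{proof}[Proof of Proposition~\ref{p:smooth}]
All bounds are locally uniform in $\psi$. Formula \eqref{inv} defines a $C^\infty$ function of $(x,\psi)$ for $0<\alpha<3$. Changing $x$ into $-x$ exchanges $c_+$ and $c_-$ and changes the sign of $\mu$, so it suffices to let $x\to+\infty$.

We use a truncated version of the classical rotation of the contour. On the half-strip $\mathrm{Re}\,z\ge0$, $-1\le\mathrm{Im}\,z\le0$, we have $|\Lambda_\psi'(z)|=o(|z|^\alpha)$ at infinity. Hence $\mathrm{Re}\,\Lambda_\psi(z)\le K-|z|^\alpha/2$ there, and Cauchy's theorem gives
\[
f(x,\psi)=\frac1\pi\int_0^1e^{-xy}\,\mathrm{Im}\,e^{\Lambda_\psi(-iy)}\,dy+\frac{e^{-x}}\pi\,\mathrm{Re}\int_0^\infty e^{-ixy+\Lambda_\psi(y-i)}\,dy .
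\]
The second term and all its derivatives are $O(e^{-x})$. From \eqref{Lambda},
\[
\mathrm{Im}\,\Lambda_\psi(-iy)=C_1c_+y^\alpha,\qquad C_1=2\sin(\pi\alpha/2)/(2-\alpha).
\]
So the first term vanishes if $c_+=0$. In general, its product with $x^{1+\alpha}$ equals
\[
\frac1\pi\int_0^xe^{-z}z^\alpha F(z/x,\psi)\,dz,\qquad F(y,\psi)=e^{\mathrm{Re}\,\Lambda_\psi(-iy)}\,\frac{\sin(C_1c_+y^\alpha)}{y^\alpha}.
\]
As $y\to0$, the functions $y^\alpha$ and $\Lambda_\psi(-iy)$ tend to zero together with all their derivatives with respect to $y\partial_y$ and $\psi$. Near $\alpha=1$ this follows from $(z^\alpha-z)/(\alpha-1)=z\log z\int_0^1z^{w(\alpha-1)}dw$. The same is therefore true of $F-C_1c_+$. Differentiating the upper limit of the integral only produces exponentially small terms. By dominated convergence, the expression tends to $C(\alpha)c_+$, with convergence of all derivatives. Finally, $(\br x/x)^{1+\alpha}-1$ tends to zero with all its derivatives.
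\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:zero}]
The zero set of $G(\cdot,\psi_0)$ is compact in $\Rb$. It consists of the infinite points whose tail weight is singular and, in the half-line case, of the half-line $\beta_0(x-x_0)\le0$.

(ii) At an infinite zero, the regular derivatives vanish by Proposition~\ref{p:smooth}. At an interior point $x$ of the half-line, $G$ vanishes identically near $(x,\psi_0)$ on the face $c=0$, so they vanish too. They vanish at $x_0$ by continuity.

For the second claim we use the argument of \citet{Glaeser}. By compactness, we may assume that the sequence converges to a zero. Near this zero, $|\partial^2G|\le\eps$. Taylor's formula along the flow of $\partial$ gives $0\le G+y\,\partial G+\eps y^2/2$ for $|y|\le y_0(\eps)$. Since $\partial G\to0$, we may eventually take $y=-\partial G/\eps$, which gives $(\partial G)^2\le2\eps G$.

(i) By compactness, it suffices to show that $\partial_\be G>0$ at each zero. At an infinite zero, $\partial_\be G=C(\alpha_0)$. For a finite zero, suppose that $\beta_0=1$ and $x\le x_0$; the other case is symmetric. Vary $\beta$, keeping $\alpha$ and $\mu-\beta\tan(\pi\alpha/2)$ fixed. The derivative of $\Lambda_\psi(z)$ is $i\tan(\pi\alpha/2)z^\alpha$, which is a positive multiple of $\int_0^\infty(e^{izy}-e^{-izy})y^{-1-\alpha}dy$. So the derivative of $f(x,\psi)$ is a positive multiple of
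\[
\int_0^\infty\{f(x-y,\psi_0)-f(x+y,\psi_0)\}\,y^{-1-\alpha}dy=-\int_0^\infty f(x+y,\psi_0)\,y^{-1-\alpha}dy<0 .
\]
The regular derivatives vanish and $c_-$ decreases with $\beta$. Hence $\partial_{c_-}G>0$. The last claim of (i) follows because $\partial_\be G\ge-KG$ everywhere.

(iii) The expectation equals $\int_{G>0}(v'\nabla_cG)^2G^{-1}\br x^{-1-\alpha_0}dx$. In the half-line case, the integral diverges at $x_0$, where $v'\nabla_cG\ne0$ and $G=O(|x-x_0|)$. Otherwise, $v'\nabla_cG\neq0$ at some infinite zero, and $G$ decays exponentially there.
\end{proof}

\subsection{Proof of the consistency in Theorem~\ref{t:main}}

Let $\zeta_{nt}=(\epsilon_{nt},\sigma_{nt}^2(\cdot),\nabla\sigma_{nt}^2(\cdot),\nabla^2\sigma_{nt}^2(\cdot))$, with supremum norms over $\Theta$. It belongs to the closed subset of a separable Banach space on which $\sigma^2\ge\min_\Theta\omega$. Define $\tilde\zeta_{nt}$ in the same way from $\tilde\sigma_{nt}^2$. The moment bounds in the next lemma follow \citet{FZ} and \citet{Lepage}.

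\begin{lem}\label{l:garch}
Under \textbf{C1}--\textbf{C3}, Model \eqref{model} has a causal stationary solution, and the following hold.
\begin{enumerate}
\item[(i)] $\|\tilde\zeta_{nt}-\zeta_{nt}\|\le\rho^t\Xi_n$, where $E\Xi_n^{\kappa'}\le K$ for some $\kappa'>0$.
\item[(ii)] If $|g(\zeta)-g(\zeta')|\le K\log(1+\|\zeta-\zeta'\|)$, then $n^{-1}\sum_{t\le n}g(\zeta_{nt})$ and $n^{-1}\sum_{t\le n}g(\tilde\zeta_{nt})$ converge a.s.\ to $Eg(\zeta_{\infty1})$. In particular, both empirical distributions a.s.\ converge weakly to the law of $\zeta_{\infty1}$.
\item[(iii)] If $\Theta^*$ is a closed ball in the interior of $\Theta$, every moment of
\[
\Phi_{nt}=\Big(1+\sum_{j=1}^3\sup_{\Theta^*}|\nabla^j\log\sigma_{nt}|\Big)^3
\]
is bounded in $n$.
\end{enumerate}
\end{lem}

\begin{proof}
Write the model as $\underline z_{nt}=\underline b(\eta_{nt})+A(\eta_{nt})\underline z_{n,t-1}$, as in \citet{BP}. The vector $\underline z_{nt}$ lists the recent values of $\epsilon^2$ and $\sigma^2$. The entries of $A(x)$ and $\underline b(x)$ are nonnegative and affine in $x^2$. Since $\gamma<0$, there is $j$ with $E\log\|A(\eta_{\infty j})\cdots A(\eta_{\infty1})\|<0$. So the moment of order $\kappa'$ of this norm is less than one for some $0<\kappa'<\min(\kappa,\alpha_0)/4$. By \textbf{C3} and uniform integrability, the corresponding moment for row $n$ converges to it. Therefore
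\[
E\|A(\eta_{ni})\cdots A(\eta_{n1})\|^{\kappa'}\le K\rho^i ,
\]
and the series $\sum_{i\ge0}A(\eta_{nt})\cdots A(\eta_{n,t-i+1})\underline b(\eta_{n,t-i})$ defines the solution.

By \textbf{C2} and Cauchy's estimates, $\pi_i$ and its derivatives up to order three are bounded by $K\rho^i$ on $\Theta$. So are the coefficients of the initial values in $\tilde\sigma^2_{ni}$. This gives (i) and $E\|\zeta_{nt}\|^{\kappa'}\le K$.

Truncate the above series and \eqref{arch} at $\lfloor m/2\rfloor$, and use the truncated volatility in $\epsilon_{nt}=\sigma_{nt}\eta_{nt}$. We obtain a fixed continuous function $\zeta_{nt}^{(m)}$ of $(\eta_{nt},\dots,\eta_{n,t-m})$ with $E\|\zeta_{nt}-\zeta_{nt}^{(m)}\|^{\kappa'}\le K\rho^m$. Since $\log^4(1+x)\le Kx^{\kappa'}$,
\[
Eg(\zeta_{nt})^4\le K,\qquad E|g(\zeta_{nt})-g(\zeta_{nt}^{(m)})|^4\le K\rho^m,\qquad E|g(\zeta_{nt})-g(\tilde\zeta_{nt})|^4\le K\rho^t .
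\]
Letting $n\to\infty$ and then $m\to\infty$ shows that $Eg(\zeta_{n1})\to Eg(\zeta_{\infty1})$. Now take $m=\lfloor n^{1/4}\rfloor$ and split $\sum_tg(\zeta_{nt}^{(m)})$ into $m+1$ sums of independent terms. Each average in (ii), centered at $Eg(\zeta_{n1})$, then has fourth moment at most $K(m^2n^{-2}+\rho^m+n^{-4})$. This is summable, so the Borel--Cantelli lemma applies. Weak convergence follows because it is determined by countably many bounded Lipschitz functions.

For (iii), $\pi_i$ is a polynomial of degree at most $i$ with nonnegative coefficients. The coordinates of $\theta$ are bounded away from zero on $\Theta^*$, so $|\nabla^j\pi_i|\le Ki^j\pi_i$ there. For $j\le3$ this gives
\[
\sup_{\Theta^*}|\nabla^j\sigma_{nt}^2|/\sigma_{nt}^2\le K+K\sum_ii^3\min(1,\rho^i\epsilon_{n,t-i}^2).
\]
The right-hand side is bounded in each $L^k$, because $\min(1,x)\le x^{\kappa'/k}$.
\end{proof}

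We also need the usual identifiability properties \citep{FZ}:
\begin{equation}\label{ident}
\sigma_{\infty t}(\theta)=\sigma_{\infty t}(\theta_0)\text{ a.s.}\ \Rightarrow\ \theta=\theta_0,\qquad
u'\nabla\sigma_{\infty t}^2(\theta_0)=0\text{ a.s.}\ \Rightarrow\ u=0 .
\end{equation}
They require no moment. Since $\epsilon_{\infty t}^2$ is nondegenerate given the past, either relation holds coefficient by coefficient in \eqref{arch}. Thus $\dot{\mathcal A}\mathcal B_{\theta_0}=\mathcal A_{\theta_0}\dot{\mathcal B}$, where the dot denotes the increment or the directional derivative. By \textbf{C4}, $(\dot{\mathcal A},\dot{\mathcal B})$ is a constant multiple of $(\mathcal A_{\theta_0},\mathcal B_{\theta_0})$. The constant is zero because $\dot{\mathcal B}(0)=0$. The intercept then gives $\dot\omega=0$.

\begin{proof}[Proof of the consistency]
We adapt Wald's argument. Put $I(\tau)=El_{\infty t}(\tau)$, which is finite at $\tau_0$. The difference $I(\tau)-I(\tau_0)$ is the mean Kullback--Leibler divergence between two conditional stable laws. If it vanishes, these laws coincide a.s. The moduli of their characteristic functions give $\alpha=\alpha_0$ and $\sigma_{\infty t}(\theta)=\sigma_{\infty t}(\theta_0)$. Then \eqref{Lambda} and \eqref{ident} give $\tau=\tau_0$.

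For small $y>0$, $G(\cdot,\psi_0+y\be)$ is bounded away from zero. So $l_{nt}(\tau_0+y\be)$ is a Lipschitz function of $(\operatorname{arsinh}\epsilon_{nt},\log\sigma_{nt})$, and Lemma~\ref{l:garch}(ii) applies to it. Work on the event of probability one where this convergence holds for all small rational $y$ and the empirical distributions converge.

Let $\hat\tau_n\to\tau$ along a subsequence. As a function of $(\zeta,\tau)$, the loss is lower semicontinuous and bounded below. The portmanteau theorem and Proposition~\ref{p:zero}(i) give, along this subsequence,
\[
I(\tau)\le\liminf\tilde I_n(\hat\tau_n)\le\lim\tilde I_n(\tau_0+y\be)=I(\tau_0+y\be)\le I(\tau_0)+Ky .
\]
Letting $y\to0$ gives $\tau=\tau_0$.
\end{proof}

\subsection{Proof of the asymptotic normality in Theorem~\ref{t:main}}

From now on \textbf{C1}--\textbf{C5} hold, $\Theta^*$ is centered at $\theta_0$, and we usually omit the index $n$. Write $l_t=Q_t-\log G_t$, where
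\[
Q_t(\tau)=\log\sigma_t(\theta)+(1+\alpha)\log\br{\epsilon_t/\sigma_t(\theta)},\qquad G_t(\tau)=G(\epsilon_t/\sigma_t(\theta),\psi).
\]
Near $\tau_0$, the derivatives of $G_t$ of orders one to three, and those of $Q_t$ of orders two and three, are bounded by $K\Phi_t$. Since $\sigma_t(\theta_n^*)=e^{s_n}\sigma_t$, the variable
\[
W_t=1/G_t(\tau_n^*)=1/G(\eta_te^{-s_n},\psi_n)
\]
depends only on $\eta_t$. It is independent of $\Phi_t$ and bounded away from zero.

The first lemma bounds the mean of $W_t$, whatever mass the innovations put where $f(\cdot,\psi_0)$ is small. It is an analogue of the bound on density ratios at a Kullback--Leibler projection on a convex model \citep{Patilea}, although our model is not convex.

\begin{lem}\label{l:proj}
We have $\lambda_n\to\lambda_0$ and $EW_t\le K$. Moreover, $E\,\partial_w\ell(\eta_t,\lambda_n)\ge0$ for every direction $w$ such that $\lambda_n+yw\in\R\times\cS$ for small $y>0$.
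\end{lem}

\begin{proof}
If $\lambda$ is a limit point of $(\lambda_n)$, the argument used for consistency gives
\[
E\ell(\eta_{\infty1},\lambda)\le\lim_nE\ell(\eta_{n1},\lambda_0+y\be)\le E\ell(\eta_{\infty1},\lambda_0)+Ky .
\]
Hence $\lambda=\lambda_0$. The minimal value is finite, so $W_t<\infty$ a.s.

Fix $n$. Write $\ell(\eta_t,\lambda)=Q(\lambda)-\log g(\lambda)$ with $g(\lambda)=G(\eta_te^{-s},\psi)$, and put $g_0=g(\lambda_n)$. Let $\lambda(y)$, $y\ge0$, be a smooth admissible path starting from $\lambda_n$ with velocity $w$. By minimality,
\[
E\Big[\frac1y\log\frac{g(\lambda(y))}{g_0}\Big]\le E\,\frac{Q(\lambda(y))-Q(\lambda_n)}y\longrightarrow E\,\partial_wQ\qquad(y\downarrow0).
\]
If the variable on the left has an integrable lower bound, Fatou's lemma gives
\begin{equation}\label{fatou}
E[W_t\,\partial_wg]\le E\,\partial_wQ .
\end{equation}

First take $\lambda(y)=\lambda_n+y\be$. Proposition~\ref{p:zero}(i) gives the lower bound $-K$, and also $W_t\partial_\be g\ge\delta W_t-K$. Since $\partial_\be Q\le0$, we get $EW_t\le K$.

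For a general $w$, a straight path could make the criterion infinite, so we bend it inwards. Below, $C,C',C''$ may depend on $n$ and $w$. We have $0\le g_0+y\partial_wg+Cy^2$ for small $y\geq0$. Taking $y$ to be a small multiple of $\sqrt{g_0}$ gives $\partial_wg\ge-C'\sqrt{g_0}$. Let $\lambda(y)=\lambda_n+yw+C''y^2\be$ with $C''$ large. On $\{g_0\le\delta\}$ we have $\partial_\be g\ge\delta$, so for small $y$,
\[
g(\lambda(y))\ge g_0-C'y\sqrt{g_0}+(C'y)^2\ge g_0\exp\big(-C'y\sqrt{W_t}\big).
\]
This gives the integrable lower bound $-C'\sqrt{W_t}$. On $\{g_0>\delta\}$ the difference quotient is bounded. Thus \eqref{fatou} holds, and this is the last claim.
\end{proof}

With all derivatives evaluated at $\tau_n^*$, put
\[
X_t=W_t\nabla_rG_t,\qquad Y_t=W_t\nabla_cG_t,\qquad Z_t=(X_t',Y_t')',\qquad H_t=W_t\nabla_r^2G_t .
\]
They are all bounded by $KW_t\Phi_t$, and the $Y_t$ are iid. In the limit model, with derivatives at $\tau_0$, define $V=EX_tX_t'$ and $V_M=EZ_tZ_t'\one_{W_t\le M}$. We only use levels $M$ that are not atoms of $W_{\infty t}$.

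\begin{lem}\label{l:info}
The matrix $J$ is finite and positive definite, and
\begin{gather}
\lim_{M\to\infty}\limsup_nE\big[(|X_t|^2+|H_t|)\one_{W_t>M}\big]=0,\label{ui}\\
\frac1n\sum X_tX_t'\stackrel P\to V,\qquad\frac1n\sum(\nabla_r^2Q_t-H_t)\stackrel P\to J-V,\qquad\frac1n\sum Z_tZ_t'\one_{W_t\le M}\stackrel P\to V_M,\label{lln}\\
n^{-1/2}\sum\nabla_rl_t(\tau_n^*)\law\mathcal N(0,J).\label{score}
\end{gather}
Given $L,\eps>0$, for all large $M$ and all $\Delta=(u,v)$, partitioned as $(r,c)$,
\begin{equation}\label{dini}
\Delta'V_M\Delta\ge u'Vu+L|v|^2-\eps|\Delta|^2 .
\end{equation}
\end{lem}

\begin{proof}
By the chain rule, $|X_t|^2+|H_t|$ is at most $KW_t\Phi_t$ times a sum of terms $(\partial G)^2/G$, $|\partial G|$ and $|\partial\partial'G|$ with regular derivatives. By Proposition~\ref{p:zero}(ii), these terms are uniformly small on $\{W_t>M\}$ when $M$ and $n$ are large. Since $EW_t\Phi_t\le K$, we get \eqref{ui}. Hence $|X_t|^2$ and $|H_t|$ are uniformly integrable. So is $|\nabla_rl_t|^2$, because $|\nabla Q_t|\le K(\Phi_t+\log\br{\eta_t})$. The same bounds hold for $n=\infty$, so $V$ and $J$ are finite.

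Each summand in \eqref{lln}, and also $\nabla_rl_t\nabla_rl_t'$, is a function of $(\zeta_{nt},\tau_n^*)$ that is a.s.\ continuous at $(\zeta_{\infty t},\tau_0)$. By Lemma~\ref{l:garch}(ii) and truncation, its average converges in probability to its mean in the limit model. Since $\nabla_r^2l_t=\nabla_r^2Q_t-H_t+X_tX_t'$, it remains to check that $E\nabla_r^2l_{\infty t}(\tau_0)=J$. This follows by differentiating twice the integral of the conditional density. Proposition~\ref{p:smooth} justifies the differentiation. By Proposition~\ref{p:zero}(ii), the set where the density vanishes contributes nothing.

We have $\nabla_\theta l_t(\tau_n^*)=\partial_s\ell(\eta_t,\lambda_n)\nabla\log\sigma_t(\theta_n^*)$. Lemma~\ref{l:proj} applies to both signs of $s$ and of each regular coordinate. So $\nabla_rl_t(\tau_n^*)$ is a martingale difference. Its average outer product tends to $J$, and uniform integrability gives $E\max_{t\le n}|\nabla_rl_t|^2=o(n)$. The central limit theorem of \citet{McLeish} yields \eqref{score}.

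Suppose that $u'\nabla_rl_{\infty t}(\tau_0)=0$ a.s. Write $u=(u_\theta,u_\psi)$, and complete $u_\psi=(u_+,u_-,u_\mu)$ by zeros in the singular coordinates. Put $\xi=u_\theta'\nabla\log\sigma_{\infty t}(\theta_0)$. Conditionally on the past, $\xi(f+xf')=u_\psi'\nabla_\psi f$ on $\R$. Taking Fourier transforms,
\[
\xi z\Lambda_{\psi_0}'(z)+u_\psi'\nabla_\psi\Lambda_{\psi_0}(z)=0,\qquad z>0 .
\]
The real part is $z^{\alpha_0}\{(u_++u_-)\log z-\alpha_0\xi\}$, so $\xi=u_++u_-=0$. The imaginary part then gives $u_+-u_-=u_\mu=0$, and \eqref{ident} gives $u_\theta=0$. So $J$ is positive definite.

Finally, as $M\to\infty$, $\Delta'V_M\Delta$ increases to $u'Vu$ if $v=0$. If $v\ne0$, it increases to infinity by Proposition~\ref{p:zero}(iii). The open subsets of the unit sphere on which \eqref{dini} is strict therefore increase and cover the sphere. By compactness, one of them is the whole sphere.
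\end{proof}

The singular scores $Y_t$ are only known to have bounded means, so we cannot expand the criterion to second order in $c$. We use instead the functions
\[
h(x)=x-\log(1+x),\qquad\bar h(x)=h(|x|),\qquad\chi(x)=(x\vee-1)-\bar h(x\vee-1).
\]
The function $\bar h$ is convex, $1$-Lipschitz and comparable to $\min(x^2,|x|)$. It satisfies $\bar h(2x)\le4\bar h(x)$ and $x^2/2-|x|^3/3\le\bar h(x)\le x^2/2$, and $\bar h\le h$ on $(-1,\infty)$. The function $\chi$ is $2$-Lipschitz, and $|\chi(x)|\le2\sqrt{|x|}$.

\begin{lem}\label{l:emp}
Let $\xi_1,\dots,\xi_n$ be iid integrable vectors of dimension at most two, and put $\mathcal R(v)=nE\bar h(v'\xi_1)$. There is an absolute constant $K$ such that, for all $x\ge1$,
\begin{gather}
E\sup_{\mathcal R(v)\le x}\Big\{\Big|\sum v'(\xi_t-E\xi_t)\Big|+\sum\bar h(v'\xi_t)\Big\}\le Kx,\label{emp1}\\
P\Big[\sup_v\Big\{\sum\big(\chi(v'\xi_t)-E\chi(v'\xi_t)\big)-\tfrac12\mathcal R(v)\Big\}>x\Big]\le Kx^{-1/4}.\label{emp2}
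\end{gather}
\end{lem}

\begin{proof}
Restrict $v$ to the span of the support of $\xi_1$. Then $\{\mathcal R\le x\}$ is a symmetric convex body. Choose in it a basis $(v_i)$ with maximal absolute determinant. By Cramer's rule, every point of the body has coordinates in $[-1,1]$. Thus $|v'\xi_t|\le U_t:=\sum_i|v_i'\xi_t|$, and $nE\bar h(U_t)\le4x$. For $y\ge1$ it follows that
\[
nE\,U_t^2\one_{U_t\le y}\le Kxy,\qquad nE\,U_t\one_{U_t>y}\le Kx .
\]
Splitting the sum at $y=1$ gives \eqref{emp1}.

Split the centered sum in \eqref{emp2} in the same way, and take its supremum over the body. For the terms with $U_t\le y$, symmetrization and the contraction principle \citep[Theorem 4.12]{LT} replace $\chi$ by the identity, up to a constant. Their expected supremum is thus at most $K\sqrt{xy}$. The other terms contribute at most $4nE\sqrt{U_t}\one_{U_t>y}\le Kx/\sqrt y$. With $y=\sqrt x$, the total is at most $Kx^{3/4}$. On the event in \eqref{emp2}, the supremum over $\{\mathcal R\le2^ix\}$ exceeds $2^{i-2}x$ for some $i\ge0$. Markov's inequality and a sum over $i$ complete the proof.
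\end{proof}

We now set aside the observations that are sensitive to the initial values. By Lemma~\ref{l:garch}, $\tilde G_t-G_t$, $\tilde Q_t-Q_t$ and their gradients are bounded near $\tau_0$ by $\iota_t=K\rho^t\Xi_n\Phi_t$. Since $EW_t\Phi_t\le K$,
\[
\sum_tW_t\iota_t=O_P(1),\qquad N:=\max\big(\{0\}\cup\{t\le n:W_t\iota_t>1/2\}\big)=O_P(1).
\]
For $\tau-\tau_n^*=\Delta=(u,v)$, put $d=|\Delta|$ and $D_t(\tau)=W_t\tilde G_t(\tau)-1$. Define
\[
S_n(\tau)=\sum_{t=N+1}^n\{l_t(\tau_n^*)-\tilde l_t(\tau)\},\qquad\Pi(\tau)=nv'E\nabla_cl_t(\tau_n^*),\qquad R(\tau)=nd^2+nE\bar h(v'Y_t).
\]
Expectations are always computed at fixed $v$. By Lemma~\ref{l:proj}, $\Pi\ge0$.

\begin{lem}\label{l:basic}
Let $\tau$ be a random sequence in $\Theta\times\Psi$ that tends to $\tau_0$ in probability, with $S_n(\tau)$ finite with probability tending to one.
\begin{enumerate}
\item[(i)] $R(\tau)\le O_P(1)\max\{1,-S_n(\tau)-\Pi(\tau)\}$.
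\item[(ii)] If $R(\tau)=O_P(1)$, then $S_n(\tau)+\Pi(\tau)=-\sum_{t>N}h(D_t)+O_P(1)$.
\item[(iii)] If $R(\tau)$ and $\sum_{t>N}h(D_t)$ are $O_P(1)$, then $\sqrt n\,v\to0$ in probability.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\Omega_n=1+n^{-1}\sum W_t\Phi_t=O_P(1)$. Taylor's formula gives
\begin{equation}\label{D}
D_t=u'X_t+v'Y_t+\tfrac12u'H_tu+\varrho_t,\qquad|\varrho_t|\le KW_t\Phi_t(d|v|+d^3)+W_t\iota_t .
\end{equation}
The terms of $S_n$ are $Q_t(\tau_n^*)-\tilde Q_t(\tau)+D_t-h(D_t)$. Expand $Q_t$ in the same way, and note that the $\nabla_cQ_t$ are iid with bounded variance. By \eqref{lln} and \eqref{score},
\begin{equation}\label{exp}
S_n+\Pi=v'\sum(Y_t-EY_t)-\sum_{t>N}h(D_t)+\frac n2u'(V-J)u+\mathcal E .
\end{equation}
Here and below, $\mathcal E$ denotes any term with
\[
|\mathcal E|\le Kn\Omega_nd|v|+O_P(1+\sqrt n\,d)+o_P(nd^2),
\]
where $K$ does not depend on the level $M$ used below. We have restored the indices $t\le N$ in the linear and quadratic terms. This costs $o_P(1)$, since $N=O_P(1)$ and $d=o_P(1)$. Claim (ii) follows from \eqref{exp} and \eqref{emp1}.

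On $\{W_t\le M\}$, $Z_t$ and $H_t$ are bounded by $KM\Phi_t$. The properties of $\bar h$ and \eqref{lln} give
\begin{equation}\label{core}
\sum_{t>N}h(D_t)\one_{W_t\le M}\ge\frac n2\Delta'V_M\Delta-\sum|\varrho_t|-o_P(1+nd^2).
\end{equation}
Under the assumptions of (iii), \eqref{core} and \eqref{dini} with $\eps=1$ give
\[
Ln|v|^2\le nd^2+2\sum_{t>N}h(D_t)+2\sum|\varrho_t|+o_P(1).
\]
The first three terms on the right are tight and do not depend on $L$. Since $L$ is arbitrary, (iii) follows.

For (i), put $y_t=\frac12v'Y_t\one_{W_t>M}$. By convexity, $\bar h(2y+x)\ge2\bar h(y)-\bar h(x)$. Hence \eqref{D} gives, on $\{W_t>M\}$,
\begin{equation}\label{edge}
h(D_t)\ge2\bar h(y_t)-d^2(|X_t|^2+|H_t|)-|\varrho_t| .
\end{equation}
The inequality $G_t(r_n^*,c_n^*+v)\ge0$ implies $v'Y_t\ge-1-KW_t|v|^2$. Therefore $|y_t-\bar h(y_t)-\chi(y_t)|\le KW_t|v|^2$. Applying \eqref{emp2} to $\xi_t=\frac12Y_t\one_{W_t>M}$, we obtain
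\begin{equation}\label{drift}
\sum\{y_t-Ey_t-\bar h(y_t)\}\le-\frac n2E\bar h(y_t)+Kn\Omega_n|v|^2+O_P(1).
\end{equation}
Also $v'\sum(Y_t-EY_t)=2\sum(y_t-Ey_t)+O_P(\sqrt n\,d)$, because $Y_t\one_{W_t\le M}$ is bounded. Put $\Upsilon_{n}=n^{-1}\sum(|X_t|^2+|H_t|)\one_{W_t>M}$. Inserting \eqref{core}--\eqref{drift} in \eqref{exp} gives
\[
S_n+\Pi\le-nE\bar h(y_t)-\frac n2\Delta'V_M\Delta+\frac n2u'(V-J)u+nd^2\Upsilon_{n}+\mathcal E .
\]

Let $j_0>0$ be the least eigenvalue of $J$, and fix $\eps_0>0$. Choose $L_0$ so that $K\Omega_n\le L_0$ with probability at least $1-\eps_0$. Note that $L_0d|v|\le j_0d^2/16+4L_0^2|v|^2/j_0$. Then choose $M$ so large that \eqref{dini} holds with $L=j_0+8L_0^2/j_0$ and $\eps=j_0/8$. By \eqref{ui}, we can also ensure that $\Upsilon_n\le j_0/16$ with probability at least $1-\eps_0$. The quadratic terms then add up to at most $-5j_0nd^2/16$. So there is a constant $C$ such that, for large $n$ and with probability at least $1-3\eps_0$,
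\[
S_n+\Pi\le-nE\bar h(y_t)-j_0nd^2/4+C .
\]
Since $R(\tau)\le4nE\bar h(y_t)+(1+KM^2)nd^2$, claim (i) follows.
\end{proof}

\begin{lem}\label{l:rate}
At $\tau=\hat\tau_n$, we have
\[
\sqrt n\,u=O_P(1),\quad\sqrt n\,v=o_P(1),\quad\sum_{t>N}h(D_t)=O_P(1),\quad\sum_{t\le N}\nabla_r\tilde l_t(\hat\tau_n)=O_P(1).
\]
\end{lem}

\begin{proof}
Every $\tilde l_t(\hat\tau_n)$ is finite, because $\tilde I_n(\tau_0+y\be)$ is finite. Put $\hat R=R(\hat\tau_n)$. We compare $\hat\tau_n$ with $\tau^\circ=(r_n^*,c_n^*+v^\circ)$. In the half-line case, $v$ is a scalar and we take $v^\circ=\max(v,0)/(1+\hat R)$, so that $c_n^*+v^\circ\ge\hat c_n/(1+\hat R)$. In all other cases we take $v^\circ=0$.

By convexity $R(\tau^\circ)\le1$, and clearly $\Pi(\tau^\circ)\le\Pi(\hat\tau_n)$. For $t>N$, Proposition~\ref{p:zero}(i) gives $1+D_t(\tau^\circ)\ge e^{-K|v^\circ|}-1/2$. This exceeds $1/4$ with probability tending to one, and $h\le K\bar h$ on $[-3/4,\infty)$. By \eqref{D} and \eqref{emp1}, $\sum_{t>N}h(D_t(\tau^\circ))=O_P(1)$. Lemma~\ref{l:basic}(ii) now gives
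\begin{equation}\label{comp}
S_n(\tau^\circ)\ge-\Pi(\hat\tau_n)-O_P(1).
\end{equation}

Next consider a fixed $t$. The residual $\epsilon_t/\tilde\sigma_t(\theta_0)$ is the product of $\eta_t$ and an independent factor whose logarithm is tight. So it is tight, and its weak limit points have no atoms. With probability arbitrarily close to one, it lies in a compact set $\mathcal K\subset\R$, which in the half-line case does not contain $x_0$. Near a point of $\mathcal K\times\{\psi_0\}$ where $G>0$, the function $\log G$ is smooth. Near a point where $G=0$, $G$ vanishes on the face $c=0$ and $\partial_cG>0$. There $G=cG_1$, with $G_1$ smooth and positive. In both situations,
\[
\nabla_r\tilde l_t(\hat\tau_n)=O_P(1),\qquad\tilde l_t(\tau^\circ)-\tilde l_t(\hat\tau_n)\le O_P(1)+\log(1+\hat R).
\]
Since $N=O_P(1)$, the last claim of the lemma follows. Moreover, $\tilde I_n(\hat\tau_n)\le\tilde I_n(\tau^\circ)$ and \eqref{comp} give
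\[
S_n(\hat\tau_n)+\Pi(\hat\tau_n)\ge-O_P(1)\log(2+\hat R).
\]
By Lemma~\ref{l:basic}(i), $\hat R\le O_P(1)\log(2+\hat R)$, so $\hat R=O_P(1)$. Parts (ii) and (iii) of that lemma give the remaining claims.
\end{proof}

\begin{proof}[Proof of the asymptotic normality]
The statement on $\hat c_n$ is contained in Lemma~\ref{l:rate}. With probability tending to one, no constraint on $r$ is active, so $\sum\nabla_r\tilde l_t(\hat\tau_n)=0$. For $t>N$, put $w_t=1/(1+D_t(\hat\tau_n))$. Then
\[
\nabla_r\tilde l_t(\hat\tau_n)=\nabla_rQ_t+\nabla_r^2Q_t\,u+\varrho_{1t}-w_t(X_t+H_tu+\varrho_{2t}),
\]
where $|\varrho_{1t}|+|\varrho_{2t}|\le KW_t\{\Phi_t(|v|+d^2)+\iota_t\}$. By Lemma~\ref{l:rate}, these bounds sum to $o_P(\sqrt n)$.

Since $\sum_{t>N}h(D_t)=O_P(1)$, we have $\max w_t=O_P(1)$. Since $(w_t-1)^2\le K\max(1,w_t^2)h(D_t)$, we also have $\sum(w_t-1)^2=O_P(1)$. Uniform integrability gives $\sum|H_t|^2\le\max|H_t|\sum|H_t|=o_P(n^2)$. By the Cauchy--Schwarz inequality, $\sum(w_t-1)H_tu=o_P(\sqrt n)$.

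It remains to show that
\begin{equation}\label{last}
\sum_{t>N}(w_t-1+u'X_t)X_t=o_P(\sqrt n).
\end{equation}
We have $\sum(w_t-1+u'X_t)^2=O_P(1)$. So the terms with $W_t>M$ contribute at most $O_P(1)(\sum|X_t|^2\one_{W_t>M})^{1/2}$, where the first factor does not depend on $M$. By \eqref{ui}, this is an arbitrarily small multiple of $\sqrt n$, in probability, when $M$ is large. For the terms with $W_t\le M$, use the identity
\[
w_t-1+u'X_t=w_tD_t^2-(D_t-u'X_t).
\]
By \eqref{D} and Lemma~\ref{l:garch}(iii), they contribute $O_P(1+nd^2+n|v|)=o_P(\sqrt n)$. This proves \eqref{last}.

The terms with $t\le N$ are $O_P(1)$, so the likelihood equation becomes
\[
0=\sum_{t=1}^n\nabla_rl_t(\tau_n^*)+\sum_{t=1}^n(\nabla_r^2Q_t-H_t+X_tX_t')\,u+o_P(\sqrt n).
\]
Now \eqref{lln} and \eqref{score} give \eqref{clt}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:dyn}}

Replace $\theta$ by $(\frac12\log\omega,\vartheta)$ and apply the delta method to \eqref{clt}. By \eqref{star}, the centering of $\hat\vartheta_n$ is $\vartheta_0$. Put $\phi_t=\nabla_\vartheta\log\sigma_{\infty t}(\theta_0)$. In the limit model, the score of $\frac12\log\omega$ is $\partial_s\ell$ and the score of $\vartheta$ is $\phi_t\partial_s\ell$. The other regular scores are functions of $\eta_{\infty t}$. The vector $(\phi_t-E\phi_t)\partial_s\ell$ is orthogonal to every square integrable function of $\eta_{\infty t}$. It is therefore the residual of the score of $\vartheta$ on the other scores. So the $\vartheta$ block of the inverse information is $\{\mathcal I(\psi_0)\Sigma\}^{-1}$.

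By Proposition~\ref{p:zero}(ii), the integrand of $\mathcal I(\psi)$, set to zero where $f=0$, is bounded by $K\br x^{-1-\alpha}$ near $\psi_0$ and converges pointwise as $\psi\to\psi_0$. Hence $\mathcal I(\hat\psi_n)\to\mathcal I(\psi_0)$. Finally,
\[
|\nabla_\vartheta\log\tilde\sigma_t(\hat\theta_n)-\nabla_\vartheta\log\sigma_t(\theta_0)|\le K(\iota_t+\Phi_t|\hat\theta_n-\theta_0|),
\]
so $\hat\Sigma_n\to\Sigma$ in probability by Lemma~\ref{l:garch}.\qed

\subsection{Proof of Theorem~\ref{t:bias}}

(i) The deterministic sequences $|\tau_n^*-\tau_0|$ and $|\lambda_n-\lambda_0|$ have the same order. A deterministic shift preserves the limit law in \eqref{clt} if and only if it tends to zero.

(ii) Here $G$ is bounded away from zero near $\psi_0$. So the second and third derivatives of $\ell$ in $\lambda$ are bounded and continuous. Expand the equation $E\nabla\ell(\eta_{n1},\lambda_n)=0$ around $\lambda_0$ and use \textbf{C3}. The matrix $\mathcal J$ is positive definite by Lemma~\ref{l:info} with $p=q=0$.

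(iii) Write $\alpha=\alpha_0$, $k=k_n$ and $f=f(\cdot,\psi_0)$. The Student characteristic function is proportional to $|z|^{\alpha/2}K_{\alpha/2}(\sqrt\alpha|z|)$, where $K_{\alpha/2}$ is the modified Bessel function. Its expansion at zero is $1-C_2|z|^\alpha+\alpha z^2/(4-2\alpha)+o(z^2)$ with $C_2>0$. Rescale the summands so that $B_k=k^{1/\alpha}$. Since $2\alpha>2$, their characteristic function becomes
\[
\varphi(z)=e^{-|z|^\alpha}+C_3z^2+o(z^2),\qquad C_3>0 .
\]
In particular, $|\varphi(z)-e^{-|z|^\alpha}|\le Kz^2$ on $\R$. The function
\[
m_k(z)=k^{2/\alpha-1}z^{-2}\big\{\varphi(zk^{-1/\alpha})^k-e^{-|z|^\alpha}\big\}
\]
is therefore bounded uniformly in $k$ and $z\neq0$, and it tends to $C_3e^{-|z|^\alpha}$.

Let $g$ be a component of $\nabla\ell(\cdot,\lambda_0)$. By Proposition~\ref{p:smooth}, $g^{(j)}(x)=O(\br x^{-j})$ for $j\ge1$. So $g''(x)=\int e^{izx}\check g(z)\,dz$ with $\check g$ bounded and integrable, and
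\[
g(x)=g(0)+g'(0)x+\int\check g(z)\,\frac{1+izx-e^{izx}}{z^2}\,dz .
\]
Both $\eta_{n1}$ and $\eta_{\infty1}$ are centered and have a moment of order larger than one, so Fubini's theorem applies. Also $Eg(\eta_{\infty1})=0$. By dominated convergence,
\[
k^{2/\alpha-1}Eg(\eta_{n1})=-\int\check g\,m_k\longrightarrow-C_3Eg''(\eta_{\infty1})=-C_3\int gf'' .
\]
For the scale component $g=1+xf'/f$, an integration by parts gives
\[
\int gf''=\int\frac{xf'f''}f=-\frac12\int\frac{f'^2}f\Big(1-\frac{xf'}f\Big)<0,
\]
because $xf'(x)\le0$ by symmetry and unimodality. So the limit vector is not zero. Parts (i) and (ii) then show that the required condition is $\sqrt n\,k_n^{1-2/\alpha}\to0$.\qed

\end{document}
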